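# Timed Automata Measures of Fast Markov Chains: Two Clocks Converge, Three Need Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic timed automaton (DTA) that observes a stochastic process defines performance measures, namely the long-run frequencies of its locations. We ask whether these measures settle down when the automaton is fixed and the process is made faster and faster. For finite continuous-time Markov chains, the answer depends on the number of clocks. With at most two clocks, the measures converge in distribution for every chain. With three clocks, a measure over the Poisson process of rate $\lambda$ can follow a non-constant periodic function of $\ln\lambda$. With four clocks, its lower and upper limits can be those of any computable sequence of rationals in $[0,1]$. Hence, for four clocks, the existence of the limit is undecidable, and a limit that exists can be uncomputable.

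## 1 Introduction

Brázdil, Krčál, Křetínský, Kučera and Řehák [6] introduced *DTA measures* as a way to specify the performance of a continuous-time stochastic process. A deterministic timed automaton reads a run of the process, and one records the fraction of steps, or of time, that it spends in each location. They proved that these fractions exist almost surely, take finitely many values, and can be approximated. Their results cover all finite continuous-time Markov chains (CTMCs).

One use proposed in [6] is to keep the automaton, change the speed of the observed system, and see how the measures respond. This raises a basic question. Let $\mathcal M_\lambda$ be a CTMC $\mathcal M$ with all rates multiplied by $\lambda$. *Do the DTA measures over $\mathcal M_\lambda$ converge as $\lambda\to\infty$?* A limit would describe the performance of a system whose internal steps are very fast compared with the deadlines of its specification.

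In simple cases convergence is evident. Over a Poisson process of rate $\lambda$, the fraction of delays shorter than $2$ is $1-e^{-2\lambda}$. The difficulty appears when the automaton waits for its own clocks. Consider two periodic timers $x$ and $y$, where $x$ is reset at the first event after it reaches $1$, and $y$ at the second event after it reaches $1$. For large $\lambda$, both have a period of almost exactly $1$. Nevertheless, $y$ falls behind $x$ by about $1/\lambda$ per period, and a long-run frequency sees the accumulated slip however large $\lambda$ is. It is also sensitive to exponentially rare events, such as a time unit with no event at all.

*The main contribution of this paper* is the exact number of clocks at which convergence fails.

1. For every finite CTMC and every DTA with at most **two** clocks, the discrete and timed measures converge in distribution as $\lambda\to\infty$ (Theorem 3.1).
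2. With **three** clocks, a measure over the Poisson process can equal $\Psi(\ln\lambda)+o(1)$, where $\Psi$ is periodic and its extreme values are as close to $0$ and $1$ as we wish (Theorem 4.1).
3. With **four** clocks, the lower and upper limits of a measure over the Poisson process can be those of any computable sequence of rationals in $[0,1]$ (Theorem 4.2). Convergence is then undecidable, and no algorithm approximates the limit even when it is promised to exist.

In (2) and (3), the measures are almost surely constant for every $\lambda$, and they can be approximated at each rational $\lambda$ by [6]. So, evaluating them at ever higher speeds gives no guarantee about their limit.

*Proof techniques.* With two clocks, we follow the difference of the clocks, which moves in an interval of length $\lambda$ after rescaling. A boundary value problem shows that the relevant probabilities are quotients of functions with expansions in terms $\lambda^je^{\zeta\lambda}$. This excludes oscillation in $\ln\lambda$. It does not exclude oscillation in $\lambda$, because $\zeta$ may be complex. For that we stretch the interval and prove that the probabilities are asymptotically log-convex. The use of approximate log-convexity goes back to Kesten's ratio limit theorem [13]. The logarithmic profile of the stretch, applied in two opposite directions, comes from proofs of the Mermin–Wagner theorem such as [17].

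With more clocks, the slip described above lets the automaton steer the differences of its clocks at prescribed velocities. It can therefore simulate a system with piecewise-constant derivatives [4]. By amplifying its own random errors, it can also measure $\ln\lambda$.

*Related work.* CTMCs are checked against timed automata in [8, 9, 11], and approximation for more general stochastic systems is treated in [5]. These works keep the process fixed, and we know of no earlier study of the limit considered here. In [7], two fixed-delay events prevent the frequencies of a generalized semi-Markov process from existing. Our phenomenon is different, since the frequencies exist at every speed. Puri [18] showed that arbitrarily small clock drifts can accumulate and change reachability in timed automata. Vanishing-noise limits with uncomputable behaviour are known for Turing machines [3] and cellular automata [15], where the noiseless model is already computationally universal. Timed automata have decidable reachability [1], and in our construction the computation is carried out by the small random delays themselves. The encoding of stacks by affine maps is standard [14].

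## 2 Preliminaries

### 2.1 Continuous-time Markov chains

A *CTMC* $\mathcal M$ consists of a finite set $S$ of states, a transition probability matrix, an initial distribution, and a real rate $r_s>0$ for each $s\in S$. Self-loops are allowed. A run is a sequence $s_0\,t_0\,s_1\,t_1\cdots$, where the states form a Markov chain and $t_i$ is exponential with rate $r_{s_i}$. The transitions along a run are called *events*. We write $\mathcal M_\lambda$ for the CTMC with rates $\lambda r_s$. The *Poisson process* $\mathcal N_\lambda$ is the CTMC with a single state of rate $\lambda$.

### 2.2 Deterministic timed automata

A *DTA* $\mathcal A$ has finitely many locations, one of them initial, and finitely many clocks. The clocks start at $0$ and grow at unit speed. An edge carries a letter, a guard, and a set of clocks to reset. A guard is a conjunction of comparisons of clocks with non-negative integers. For each location, letter and clock valuation, exactly one edge is enabled. We take $S$ as the alphabet, which covers any labelling of the states.

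The automaton reads $s_i$ at time $t_0+\dots+t_{i-1}$ and enters a location $q_i$. Following [6], the *discrete* and *timed* measures of a location $q$ are

$$
\mathbf d_q=\lim_{n\to\infty}\frac{\sum_{i=1}^n \mathbf 1[q_i=q]}{n},
\qquad
\mathbf c_q=\lim_{n\to\infty}\frac{\sum_{i=1}^n t_i\,\mathbf 1[q_i=q]}{\sum_{i=1}^n t_i}.
$$

Over a CTMC, both limits exist almost surely [6]. We write $\mathbf d$ and $\mathbf c$ for the corresponding tuples.

## 3 DTA Measures with Two Clocks

In this section we fix a CTMC $\mathcal M$ and a DTA $\mathcal A$ with at most two clocks, and prove the following.

**Theorem 3.1.** *As $\lambda\to\infty$, the random vector $(\mathbf d,\mathbf c)$ over $\mathcal M_\lambda$ converges in distribution to a random vector with finitely many values.*

We first describe the process seen at clock resets. We then cut its runs into regeneration cycles, so that the measures are expressed by finitely many functions of $\lambda$. Finally, we determine the asymptotic form of these functions. The lemmas are proved in the appendices.

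Multiplying the rates by $\lambda$ is equivalent to multiplying all guard constants by $\lambda$. We take the second view and write $L$ for $\lambda$. The symbols $C$ and $\delta$ denote positive constants that do not depend on $L$ and may change from line to line. All estimates are for sufficiently large $L$.

### 3.1 The reset process

Let $x,y$ be the clocks, adding unused ones if necessary. Let $B$ be a positive integer larger than all constants of the original guards. We may assume that each event resets every clock that has reached $BL$. Indeed, a flag in the location can record that the true value of such a clock exceeds all constants. The original measures are sums of the new ones.

A clock *ticks* when it reaches $L,2L,\dots,BL$. The *control* consists of the state of $\mathcal M$, the location, the number of ticks of each clock since its last reset, and the name of the clock reset last. Almost surely no event coincides with a tick, so the control determines which guards hold at an event. Between ticks, the control is therefore a finite CTMC that does not depend on $L$. We write its generator as

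$$A+R_x+R_y+R_{xy},$$

where the non-negative matrices $R_x,R_y,R_{xy}$ contain the rates of events that reset only $x$, only $y$, and both clocks.

The *reset process* takes one step at each event that resets a clock. Its state is $z=(a,u)$, where $a$ is the control and $u=(\tau_y-\tau_x)\bmod L$ is the *position*. Here $\tau_x,\tau_y$ are the latest reset times. After a double reset we have $u=0$, and we treat $y$ as reset immediately after $x$. The initial state is also of this form.

Wrap time around $[0,L]$, with $\tau_x$ at $0$. Until the next reset, time makes alternating *passes* through $(0,u)$ and $(u,L)$, and ticks occur only between passes. If $2B$ passes are completed, the next event is a double reset.

Let $P_1(u)_{a,a'}$ be the expected number of these passes through $(0,u)$ that begin in control $a'$, when the step starts in $(a,u)$. Define $P_2(u)$ likewise for $(u,L)$. Let $P_3(u)_{a,a'}$ be the probability of completing all $2B$ passes and ending in $a'$. Each entry of $P_1,P_2,P_3$ is a fixed finite sum of products of entries of $e^{Au}$ and $e^{A(L-u)}$.

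Suppose that a single reset occurs $t$ time units into a pass. We call $t$ the *length* of the step. In a pass through $(0,u)$, resetting $y$ leads to position $t$ and resetting $x$ leads to $u-t$. In a pass through $(u,L)$, the new positions are $u+t$ and $L-t$. Steps to $u\pm t$ are *local*, and the other two kinds are *jumps*. So the kernel $K$ of single resets acts on a vector-valued function $\psi$ by

$$
\begin{aligned}
(K\psi)(u)={}&P_1(u)\int_0^u\big(e^{Av}R_y+e^{A(u-v)}R_x\big)\psi(v)\,dv\\
&+P_2(u)\int_u^L\big(e^{A(v-u)}R_y+e^{A(L-v)}R_x\big)\psi(v)\,dv .
\end{aligned}
\tag{1}
$$

The probability that the step is a double reset into a given control has the form

$$
\beta(u)=P_1(u)\int_0^u e^{At}\rho\,dt+P_2(u)\int_0^{L-u}e^{At}\rho\,dt+P_3(u)\rho'
\tag{2}
$$

with constant non-negative vectors $\rho,\rho'$. So does the expected time spent in a given control during the step.

**Lemma 3.2.** *Let $f\not\equiv0$ be an entry of $e^{At}$ or of $\int_0^te^{As}ds$.*

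1. *For $t>0$ we have $f(t)>0$ and $|(\ln f)''(t)|\le C/t^2$. For $t\ge1$ we have $f(t)\ge e^{-Ct}$.*
2. *If $f$ is an entry of $e^{At}$, then $f(t)\max_{|s-t|\le1}|(\ln f)''(s)|\le Ce^{-\delta t}$ for $t\ge2$.*

*Further, $e^{At}$ converges exponentially fast to a matrix $\Pi$ with $\Pi R_x=\Pi R_y=\Pi R_{xy}=0$.*

In particular, $K$ has a bounded density, and the length of a step has an exponential tail, uniformly in $z$ and $L$.

### 3.2 Regeneration

Put $\|u\|=\min(u,L-u)$.

**Lemma 3.3.** *There is a constant $v_0$ such that the set $Z=\{(a,u):\|u\|\le v_0\}$ has the following property. For every starting state and every $v\in[0,L]$, the expected number of visits to positions in $[v-1,v+1]$ before reaching $Z$ is at most $C(1+\|v\|)$.*

We use Nummelin splitting [16] on $Z$. For a function $\beta$ and a measure $\nu$, let $\beta\otimes\nu$ be the kernel $\beta(z)\nu(dz')$. An *end interval* is a set $\{a\}\times I$, where either $I$ or $L-I$ is a bounded interval independent of $L$.

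**Lemma 3.4.** *There are $\varepsilon>0$ and finitely many pairs $(\beta_i,\nu_i)$ of two kinds:*

- *for each control $a$, the probability of a double reset into $a$, paired with the point mass at $(a,0)$;*
- *functions $\varepsilon\mathbf 1_{U_i}$ for disjoint end intervals $U_i\subseteq Z$, each paired with the uniform distribution on an end interval.*

*They satisfy $\sum_i\beta_i\ge\varepsilon$ on $Z$. The sum $K_0$ of the kernels $\beta_i\otimes\nu_i$ of the second kind satisfies $K_0\le K/2$.*

Put $\tilde K=K-K_0$. The transition kernel of the reset process is $\tilde K+\sum_i\beta_i\otimes\nu_i$. A step drawn from the summand $\beta_i\otimes\nu_i$ is a *regeneration of type $i$*.

Let $G=\sum_{n\ge0}\tilde K^n$. Before a regeneration, the expected number of visits to $Z$ is at most $1/\varepsilon$. Hence Lemma 3.3 gives

$$
G\mathbf 1_{[v-1,v+1]}\le C(1+\|v\|),
\qquad
\tilde K^n\mathbf 1\le 2e^{-\delta n/L^2}.
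\tag{3}
$$

For the second bound, sum the first to get $G\mathbf 1\le CL^2$, and apply Markov's inequality repeatedly.

A *cycle quantity* is a function $F(L)=\nu_iG\beta$, where $\beta$ is either some $\beta_j$ or the expected time that a step spends in a given control. In the first case, $F$ is the probability that a regeneration of type $i$ is followed by one of type $j$. In the second case, it is the expected time spent in that control until the next regeneration.

### 3.3 Finishing the proof of Theorem 3.1

**Proposition 3.5.** *Every cycle quantity either vanishes for all large $L$, or equals $(c+o(1))L^je^{\alpha L}$ for some $c>0$, $j\in\mathbb Z$ and $\alpha\in\mathbb R$.*

The proposition rests on three lemmas. An *exponential polynomial* is a finite sum of terms $ct^je^{\zeta t}$ with complex $c,\zeta$ and integers $j\ge0$. Let $\mathcal E$ be the class of locally bounded measurable functions on $[0,\infty)$ which, for every $R$, are within $O(e^{-Rt})$ of some exponential polynomial. A function is *tame* if for large $L$ it equals $f/g$, where $f,g\in\mathcal E$ and $|g(L)|\ge e^{-CL}$.

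**Lemma 3.6.** *A cycle quantity either vanishes for all large $L$, or is at least $e^{-CL}$ for all large $L$.*

**Lemma 3.7.** *Every cycle quantity is tame.*

**Lemma 3.8.** *Let $F$ be a cycle quantity with $F(L)\ge e^{-CL}$. For every fixed $h\in(0,1]$,*

$$
F(L+h)F(L-h)\ge(1-o(1))F(L)^2 .
\tag{4}
$$

*Proof of Proposition 3.5.* By Lemmas 3.6 and 3.7, we may assume that $F=f_1/f_2$ with $f_k\in\mathcal E$ and $|f_k(L)|\ge e^{-CL}$. Collecting the dominant terms gives

$$f_k(L)=L^{j_k}e^{\alpha_kL}\big(p_k(L)+o(1)\big),$$

where $\alpha_k$ is real and $p_k\not\equiv0$ is a finite linear combination of functions $e^{i\omega L}$ with real $\omega$. Put $\hat F(L)=F(L)L^{j_2-j_1}e^{(\alpha_2-\alpha_1)L}$. Then $\hat F=(p_1+o(1))/(p_2+o(1))$, and $\hat F$ also satisfies (4).

By Dirichlet's simultaneous approximation theorem, there are $L_n\to\infty$ with $e^{i\omega L_n}\to1$ for all the frequencies $\omega$ involved. For every real $t$ outside the countable zero set of $p_1p_2$, we get

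$$\hat F(L_n+t)\to r(t):=p_1(t)/p_2(t).$$

Thus $r>0$ and $r(t+h)r(t-h)\ge r(t)^2$ for $|h|\le1$, provided that the arguments avoid this set.

Suppose that $r$ is not constant. Since it is meromorphic, we can choose $t$ and $|h|\le1$ such that $r(t+h)>r(t)$ and no point $t+mh$ with integer $m$ is a zero of $p_1p_2$. The inequality then forces $r(t+mh)\to\infty$ as $m\to\infty$. But Dirichlet's theorem gives arbitrarily large $m$ for which $r(t+mh)$ is close to $r(t)$. So $r$ is a constant $c>0$.

Now let $L_n\to\infty$ be arbitrary. Along a subsequence, $p_2(L_n+\cdot)$ converges to a trigonometric polynomial that is not identically zero. Choose $h\in(0,1]$ so that this limit does not vanish at $-h$, $h$ and $2h$. Then $\hat F(L_n-h)$, $\hat F(L_n+h)$ and $\hat F(L_n+2h)$ all tend to $c$. Inequality (4) at $L_n$ gives $\limsup\hat F(L_n)\le c$, and at $L_n+h$ it gives $\liminf\hat F(L_n)\ge c$. Hence $\hat F\to c$. ∎

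*Proof of Theorem 3.1.* The successive regeneration types form a finite Markov chain whose initial distribution is independent of $L$. Its transition probabilities are cycle quantities, so its graph is the same for all large $L$.

We use the Markov chain tree formulas [10, Chapter 6, §3]. For a fixed graph, they express the probability of reaching a bottom strongly connected component, and the stationary distribution $\pi$ of that component, as quotients of polynomials in the transition probabilities with non-negative coefficients.

Let $T_{i,a}$ be the expected time spent in control $a$ during a cycle started from $\nu_i$. By the strong law of large numbers, on almost every run that reaches the component, the fraction of time spent in $a$ is proportional to $\sum_i\pi_iT_{i,a}$. Summing over controls gives $\mathbf c$. Weighting the controls by the rates $r_s$ and normalizing gives $\mathbf d$.

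Functions of the form $(c+o(1))L^je^{\alpha L}$ with $c>0$ are closed under sums, products and quotients. Therefore the probability of each component, and each coordinate of $(\mathbf d,\mathbf c)$ on it, is eventually zero or has this form. These functions are bounded, so they converge. ∎

## 4 DTA Measures with Three and Four Clocks

All automata in this section observe $\mathcal N_\lambda$, and their measures are almost surely constant for each $\lambda>0$. We denote these constants by $\mathbf d_q(\lambda)$ and $\mathbf c_q(\lambda)$.

**Theorem 4.1.** *For every $\varepsilon>0$ there are a three-clock DTA, a location $q$, and a continuous periodic function $\Psi$ with $\min\Psi<\varepsilon$ and $\max\Psi>1-\varepsilon$, such that both $\mathbf d_q(\lambda)$ and $\mathbf c_q(\lambda)$ equal $\Psi(\ln\lambda)+o(1)$ as $\lambda\to\infty$.*

**Theorem 4.2.** *From a program for a computable sequence $(p_j)$ of rationals in $[0,1]$, one can construct a four-clock DTA and a location $q$ such that*

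$$
\liminf_{\lambda\to\infty}\mathbf d_q(\lambda)=\liminf_{j\to\infty}p_j,
\qquad
\limsup_{\lambda\to\infty}\mathbf d_q(\lambda)=\limsup_{j\to\infty}p_j ,
$$

*and the same holds for $\mathbf c_q$.*

**Corollary 4.3.** *For four-clock DTA over $\mathcal N_\lambda$, it is undecidable whether $\mathbf d_q(\lambda)$ converges. No algorithm approximates the limit within $1/3$, even if convergence is promised. The limit can be an uncomputable number.*

For the first claim, let $p_j=0$ until a given Turing machine halts, and let $p_j$ alternate between $0$ and $1$ afterwards. For the second, let $p_j=1$ afterwards. For the third, take a computable sequence with an uncomputable limit.

It remains to prove the two theorems. We first show how a DTA can execute programs with real registers.

### 4.1 Clocks as registers

Let the clocks be $x_0,\dots,x_{k-1}$, and let $H>4$ be an integer chosen later. The automaton starts by resetting all clocks. For $i\ge1$, it resets $x_i$ again at the first event after time $iH$.

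It then works in *rounds*. In a round, its location specifies positive integers $m_0,\dots,m_{k-1}$. For $i=0,\dots,k-1$ in turn, it waits until $x_i$ reaches $kH$ and resets $x_i$ at the $m_i$-th event after that.

For $i\ge1$, the *register* $r_i$ is the value of $x_0-iH$ at the latest reset of $x_i$. The automaton stores the integer parts of the registers in its location. It *aborts* in any of the following cases:

- a register leaves $[-H/4,H/4]$;
- a reset is more than one time unit late;
- at a reset, the next clock in turn already exceeds $kH-1$.

Until an abort, the waiting periods are disjoint. By the strong Markov property, a round therefore has the effect

$$
r_i\leftarrow r_i+(\Gamma_i-\Gamma_0)/\lambda ,
\tag{5}
$$

where the $\Gamma_i$ are fresh independent sums of $m_i$ standard exponential variables. The parity of the number of events while $x_0\in(kH-1,kH)$ supplies an independent coin, whose bias is at most $e^{-2\lambda}$.

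We analyse (5) without aborts. The automaton follows this process as long as the registers stay in $[-H/4,H/4]$ and no reset is late. Indeed, at each reset the next clock is then at most $kH-H/2+1<kH-1$.

A *program* is a finite control that chooses the rounds and may stop with the answer *yes* or *no*. An abort counts as *no*. After *yes* the automaton enters the location $q$, and after *no* it enters another location. It stays there, resetting $x_0$ at every event, until it sees $x_0>2$. Then it starts afresh.

Each round aborts with probability at least $e^{-\lambda}$. So for large $\lambda$, an execution takes $O(e^\lambda)$ time and $O(\lambda e^\lambda)$ events in expectation. The subsequent stay takes $e^{2\lambda}/\lambda$ time and $e^{2\lambda}$ events in expectation. By the renewal–reward theorem, the measures are almost surely constant, and

$$
\mathbf d_q(\lambda)=\mathcal P(\textit{yes})+o(1),\qquad
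\mathbf c_q(\lambda)=\mathcal P(\textit{yes})+o(1).
\tag{6}
$$

#### Drives

Let $e$ be an integer and $v$ an integer vector with $v_j>0$. To *drive $r_j$ to $e$ with velocity $v$*, the program reads the sign $\sigma$ of $e-r_j$. It repeats rounds with $m_0=1+\max_i|v_i|$ and $m_i=m_0+\sigma v_i$ until $r_j$ has passed $e$. The intended effect is to move the registers along a segment, by the vector $(e-r_j)v/v_j$. We write $\ell=\ln\lambda$.

**Lemma 4.4.** *Let $d=|e-r_j|\le H$ at the start of a drive. With probability $1-O(1/\lambda)$, uniformly in the starting values, the following holds. All $\Gamma_i$ are at most $\ell^2$, so $r_j$ ends within $\ell^2/\lambda$ of $e$. The registers follow the intended segment and reach its endpoint with error $O\big(\ell^4(\sqrt{d/\lambda}+1/\lambda)\big)$.*

*Proof.* Apply Bernstein's inequality and a union bound to the first $\lambda^2$ rounds. Except with probability $O(\lambda^2e^{-\delta\ell^2})$, every $\Gamma_i$ is at most $\ell^2$, and for each $n\le\lambda^2$ the sum of the first $n$ values of $\Gamma_i$ is within $\ell^2\sqrt n$ of its mean.

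After $n$ rounds, $r_i$ has then moved by $n\sigma v_i/\lambda$, with error at most $2\ell^2\sqrt n/\lambda$. So the drive stops after $N=O(\lambda d+\ell^4)$ rounds. Comparing rounds $N-1$ and $N$ gives $|Nv_j-\lambda d|=O(\ell^2\sqrt N)$. All errors are therefore $O(\ell^2\sqrt N/\lambda)$. ∎

"With high probability" will mean with probability tending to $1$ as $\lambda\to\infty$. The executions analysed below perform $\ell^{O(1)}$ drives and keep the registers bounded by a constant independent of $H$. We choose $H$ larger than four times this constant. Then, with high probability, the estimates of Lemma 4.4 hold for all drives and there is no abort.

#### Assignments

One register $t$ is auxiliary, and is within $\ell^2/\lambda$ of $0$ between assignments. Let $a$ be another register, $e,e'$ integers, and $\alpha=\alpha_1/\alpha_2$ a quotient of positive integers. The assignment $a\leftarrow\alpha(a-e)+e'$ consists of three drives, in which all unmentioned velocities are zero:

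1. drive $a$ to $e$ with $(v_a,v_t)=(\alpha_2,-\alpha_1)$;
2. drive $a$ to $e'$ with $v_a=1$;
3. drive $t$ to $0$ with $(v_t,v_a)=(1,-1)$.

Omitting the first drive gives the assignment $a\leftarrow e'$. By Lemma 4.4, an assignment introduces an error $O(\lambda^{-0.4})$ in every register. For a multiplication $a\leftarrow\alpha a$ with $|a|\ge\lambda^{-0.6}$, the error is only

$$
O\big(\ell^4\sqrt{|a|/\lambda}\big).
\tag{7}
$$

#### Seeding

Both programs begin by driving $t$ to $1$ and back to $0$, with $v_t=1$ and all other velocities zero. This takes $N$ rounds, where $N/\lambda\to2$ in probability. Every other register starts at a value of order $1/\lambda$ and receives i.i.d. centred increments of variance $4/\lambda^2$.

Anscombe's theorem [2] states that the central limit theorem for i.i.d. summands remains valid when their random number, divided by a deterministic quantity tending to infinity, converges in probability to $1$. So, after seeding, each register $a$ other than $t$ satisfies

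$$
\sqrt\lambda\,a\to X\quad\text{in distribution},
\tag{8}
$$

where $X$ is normal with mean $0$ and variance $8$. In particular, $1/\ell\le\sqrt\lambda\,|a|\le\ell$ with high probability.

### 4.2 Proof of Theorem 4.1

Three clocks provide the registers $a$ and $t$. Fix an integer $M\ge2$. After seeding, the program repeats $a\leftarrow Ma$ while $|a|<1$. It answers *yes* if the number of iterations is even.

Let $a_0$ be the seed. By (7), with high probability every iteration multiplies $a$ by $M(1+O(\ell^4\lambda^{-0.2}))$. There are $O(\ell)$ iterations, so the total relative error is $o(1)$. The number of iterations is therefore $\lceil-\log_M|a_0|\rceil$, unless $\log_M|a_0|$ is within $o(1)$ of an integer.

Since $\ln|X|$ has a continuous distribution, (8) gives $\mathcal P(\textit{yes})=\Psi(\ln\lambda)+o(1)$, where

$$
\Psi(s)=\mathcal P\left(\left\lceil\frac{s/2-\ln|X|}{\ln M}\right\rceil\text{ is even}\right).
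$$

This function is continuous and satisfies $\Psi(s+2\ln M)=1-\Psi(s)$. Further,

$$\Psi(-\ln M)\ge\mathcal P\big(M^{-1/2}<|X|<M^{1/2}\big),$$

which exceeds $1-\varepsilon$ for large $M$. The theorem follows from (6). ∎

### 4.3 Proof of Theorem 4.2

Take a Turing machine that successively prints, in binary, dyadic numbers in $[0,1]$ approximating $p_0,p_1,\dots$ with errors tending to zero. Let $p^*_j$ be the last number completed within $j$ steps, or $0$ if there is none. The sequence $(p_j^*)$ has the same lower and upper limits as $(p_j)$.

Let $\mathcal T$ be a two-stack machine with coins which, on input $1^n$, computes $j=\lfloor\log_4n\rfloor$ and answers *yes* with probability $p_j^*$. It can be chosen to run in polynomial time, with stack heights at most $2n$ for large $n$.

Let the stack alphabet be $\{1,\dots,g\}$ and put $D=3g+3$. Encode the empty stack by $1$, and a stack $sw$ with top symbol $s$ by

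$$\mathrm{code}(sw)=3s+1+\mathrm{code}(w)/D.$$

Push and pop are the assignments $a\leftarrow a/D+3s+1$ and $a\leftarrow D(a-3s-1)$. The top symbol is $\lfloor a/3\rfloor$, with $0$ indicating an empty stack. It is read correctly whenever the error in $a$ is less than $1$.

Four clocks provide the registers $a,b,t$. Put $M=D^{20}$ and $n_0=\ell/(2\ln M)$. After seeding, the program runs as follows.

1. While $|a|<1$, perform $a\leftarrow Ma$ and $b\leftarrow(M/2)b$.
2. Set $a\leftarrow1$. While $|b|<1$, perform $b\leftarrow2b$ and push the symbol $1$ onto $a$.
3. Set $b\leftarrow1$, and simulate $\mathcal T$ with the stacks $a$ and $b$.

The following statements hold with high probability. In the $i$-th iteration of stage 1, the errors (7) are $O(\ell^5M^{i/2}\lambda^{-3/4})$, by induction on $i$. Since $M^{1/2}\le M/2$, the relative error per iteration is $O(\ell^6\lambda^{-1/4})$ in both $a$ and $b$. Hence stage 1 ends after $n_0+O(\ln\ell)$ iterations, with

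$$|b|=2^{-n_0+O(\ln\ell)}\ge\lambda^{-0.1}.$$

Errors of size $O(\lambda^{-0.4})$ are now negligible relative to $b$. So stage 2 pushes $n=n_0+O(\ln\ell)$ symbols.

The stack heights never exceed $4n_0$. A push divides the existing error by $D$, and a pop multiplies it by $D$. By induction, after $T$ assignments a register holding a stack of height $i$ has error $O(T\lambda^{-0.4}D^{4n_0-i})$. Since $D^{4n_0}=\lambda^{0.1}$ and $T=\ell^{O(1)}$, this is $o(1)$, and the simulation is correct. The total bias of the coins is also $o(1)$. Therefore

$$\mathcal P(\textit{yes})=\mathbb E\big[p^*_{\lfloor\log_4n\rfloor}\big]+o(1),$$

where we put $n=1$ on the exceptional event that stage 2 does not finish with a non-empty stack.

As $n\to\infty$ in probability, all accumulation points lie between $\liminf p_j$ and $\limsup p_j$. For the rate $\lambda$ at which $n_0=2\cdot4^j$, we get $\mathcal P(\textit{yes})=p_j^*+o(1)$. So both extremes are attained, and (6) finishes the proof. ∎

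## 5 Conclusions

Over finite CTMCs, two is the largest number of clocks for which DTA measures are guaranteed to have a limit under uniform speed-up. A third clock lets the automaton detect the order of magnitude of the speed. A fourth lets it run a Turing machine on this information.

The proof of Theorem 3.1 does not supply an algorithm for the limit, and it relies on exponential delays. We leave open whether the two-clock limit is computable for rational CTMCs, and to which semi-Markov processes the theorem extends. We also do not know whether three clocks suffice for uncomputable limits.

## A Proofs of Sections 3.1 and 3.2

### A.1 Proof of Lemma 3.2

The function $f$ is an entry of $e^{A't}$ for a matrix $A'$ with non-negative off-diagonal entries. For the integral, take $A'=\left(\begin{smallmatrix}A&I\\0&0\end{smallmatrix}\right)$. Hence $f$ is analytic and positive on $(0,\infty)$. Near $0$ it is a power of $t$ times a positive analytic function, so $(\ln f)''=O(t^{-2})$ there.

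Delete all indices that lie on no path from the row of $f$ to its column. Let $\theta$ be the largest real part of an eigenvalue of the remaining matrix. By the Perron–Frobenius theorem, $\theta$ is an eigenvalue, and no other eigenvalue has real part $\theta$. Further, $f(t)\ge\delta e^{\theta t}$ for large $t$, because a path can spend all but a bounded time in an irreducible class with leading eigenvalue $\theta$. Therefore

$$f(t)=e^{\theta t}\big(p(t)+O(e^{-\delta t})\big)$$

for a non-zero polynomial $p$, and the derivatives of the error obey the same bound. Thus $(\ln f)''=(\ln p)''+O(e^{-\delta t})$, which proves item 1.

An entry of $e^{At}$ is bounded. So either $\theta<0$, or $\theta=0$ and $p$ is constant. This gives item 2 and the convergence to $\Pi$. Finally, $\int_0^\infty e^{At}(R_x+R_y+R_{xy})\mathbf 1\,dt$ is a vector of probabilities, which gives the last claim. ∎

### A.2 Proof of Lemma 3.3

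In $P_1$ and $P_2$, replace $e^{Au}$ and $e^{A(L-u)}$ by $\Pi$, and let the length of a step range over $(0,\infty)$. This gives a *limit law* for the kind of the step, its length and the next control, with the missing mass representing double resets. The limit law depends only on the current control. By Lemma 3.2, its total variation distance from the true law is at most $Ce^{-\delta\|u\|}$.

The local steps of the limit law define a random walk $(a_n,u_n)$ with finite control, killed at jumps and double resets. We claim that, if stopped on leaving $(0,\infty)$, this walk visits $[v-1,v+1]$ at most $C(1+v)$ times in expectation.

The expected number of steps in transient controls is bounded. So consider a closed class of controls, and let $m$ be its mean drift. Solving the Poisson equation of the finite control gives a function $b$ such that, with $X_n=u_n+b(a_n)$, the process $X_n-nm$ is a martingale. Its increments have bounded conditional fourth moments.

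If $m\ne0$, the probability that $|X_n-X_0|$ is below a given constant is $O(n^{-2})$. Applied from the first visit, this bounds the expected number of visits by a constant.

Let $m=0$. The increments $\Delta$ have densities, so $\mathbb E[\Delta^+\mid a_n]\ge3\eta$ for some $\eta>0$. For any $w$, the process $\min(X_n,w)$ is a supermartingale. When $|X_n-w|\le\eta$, its expected loss in the next step is

$$\mathbb E\big[(X_n+\Delta-w)^+\mid a_n,X_n\big]-(X_n-w)^+\ge\eta.$$

The expected overshoot of the walk below $0$ is bounded. Indeed, the vectors $\int_0^\infty te^{At}R_x\mathbf 1\,dt$ and $\int_0^\infty e^{At}R_x\mathbf 1\,dt$ are finite and have the same support, so the residual length of a step has bounded conditional mean.

For $w=v+O(1)$, optional stopping now bounds the expected number of visits of $X_n$ to $[w-\eta,w+\eta]$ by $C(1+v)$. Boundedly many such windows cover all visits of $u_n$ to $[v-1,v+1]$. This proves the claim. By symmetry, the walk stopped on leaving $(0,L)$ obeys the bound $C(1+\|v\|)$.

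Now couple the reset process with this walk, step by step, until the coupling fails, the walk leaves $(v_0,L-v_0)$, or the walk is killed. The coupling fails with probability at most

$$\sum_{n\ge v_0-1}C(1+n)e^{-\delta n}.$$

The walk ends with a jump longer than $v_0$ with probability at most $Ce^{-\delta v_0}$, since there are finitely many conditional laws of a jump. For large $v_0$, these two bounds add up to at most $1/2$. In every other case the reset process has reached $Z$.

After a failure we start a new coupling. The expected number of attempts is at most $2$, and each contributes at most $C(1+\|v\|)$ expected visits. ∎

### A.3 Proof of Lemma 3.4

Describe a position by the nearer end of $[0,L]$ and its distance from that end. In these coordinates $Z$ is a fixed compact set. On bounded sets, the density of $K$ and the double reset probabilities converge uniformly and exponentially fast as $L\to\infty$. The limits are continuous, except that the density may be discontinuous where the two positions coincide. They have total mass $1$, because step lengths have uniformly exponential tails.

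Thus each $z\in Z$ has either a positive limiting probability of a double reset, or a positive limiting density at some state with a different position. In the first case, this probability is bounded below near $z$. In the second case, the density is bounded below on the product of a neighbourhood of $z$ and an end interval. Take a finite subcover of $Z$, refine it to disjoint intervals, and choose $\varepsilon$ small enough. ∎

## B Proofs of Section 3.3

Throughout, $F=\nu G\beta$ is a cycle quantity. Expanding the matrix products writes the density of (1), and the function (2), as finite sums of non-negative *terms*. A term is a constant times boundedly many *factors* $f(|I|)$. Here $f$ is as in Lemma 3.2, and $I$ is an interval whose endpoints are among $0$, $L$ and the positions before and after the step.

### B.1 Proof of Lemma 3.6

Suppose that $F(L_0)>0$, where $L_0$ is so large that Lemma 3.4 applies and all its end intervals lie in the outer thirds of $[0,L_0]$. Then $\nu K^n\beta>0$ at $L_0$ for some $n$. So some choice of terms is positive on a set of paths of positive measure. We may assume that all non-empty intervals $I$ occurring on this set have length at least some $\eta>0$.

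For $L\ge L_0$, map $[0,L_0]$ onto $[0,L]$ by dilating only the middle third. Neither the lengths of intervals nor the measure of the set of paths decrease, and end intervals are preserved. By Lemma 3.2, each of the boundedly many factors is at least $e^{-CL}$. Since $\tilde K\ge K/2$, we obtain $F(L)\ge e^{-CL}$. ∎

### B.2 Proof of Lemma 3.7

The class $\mathcal E$ is a ring, closed under $f\mapsto\int_0^tf$ and under the substitution $t\mapsto t/2$. Tame functions also form a ring, and the reciprocal of a tame function of modulus at least $e^{-CL}$ is tame. Let $\mathcal E_0$ consist of the functions in $\mathcal E$ that converge exponentially fast to a constant. It contains the entries of $e^{At}$ and the indicators of bounded intervals.

**Claim B.1.** *Let $\Xi(u,L)=\sum_kf_k(u)g_k(L-u)\Xi_k$ be a finite sum, with $f_k,g_k\in\mathcal E_0$ and constant matrices $\Xi_k$. The propagator of $y'=\Xi y$ from $0$ to $L$ has entries in $\mathcal E$ as functions of $L$.*

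*Proof.* Put $\Xi^0(u)=\sum_kf_k(u)g_k(\infty)\Xi_k$, and let $\Xi^\infty$ be its limit. The fundamental matrix $Y$ of $\Xi^0$ satisfies

$$Y'=\Xi^\infty Y+(\Xi^0-\Xi^\infty)Y.$$

Suppose that $Y$ is an exponential polynomial up to $O(e^{-Ru})$. This holds for sufficiently negative $R$. The last summand is then an exponential polynomial up to $O(e^{-(R+\delta)u})$, with $\delta$ independent of $R$. Apply variation of constants on each generalized eigenspace of $\Xi^\infty$, integrating the error from $\infty$ when that integral converges absolutely and from $0$ otherwise. This shows that $Y$ is an exponential polynomial up to $O(e^{-(R+\delta/2)u})$. By iteration, the entries of $Y$ are in $\mathcal E$. The adjoint equation gives the same for $Y^{-1}$.

On $[0,L/2]$, the difference $E=\Xi-\Xi^0$ is $O(e^{-\delta L})$. The propagator from $0$ to $L/2$ is

$$
Y(L/2)\sum_{n\ge0}\ \int_{0<u_1<\dots<u_n<L/2}(Y^{-1}EY)(u_n)\cdots(Y^{-1}EY)(u_1)\,du .
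$$

Since $\|Y(u)Y(u')^{-1}\|\le e^{C|u-u'|}$, the $n$-th summand has norm at most $e^{CL}(CLe^{-\delta L})^n$. So finitely many summands suffice for any prescribed error $O(e^{-RL})$.

In those summands, replace each $g_k(L-u)$ by a sufficiently accurate exponential polynomial, which is possible because $L-u\ge L/2$. This separates the variables $L$ and $u$, and the resulting integrals belong to $\mathcal E$ by the closure properties. The interval $[L/2,L]$ is treated in the same way, after reflecting and transposing. ∎

Put $\bar G=\sum_{n\ge0}K^n$. If no event occurs for time $BL$, a double reset follows. This has probability at least $e^{-CL}$, so $\|\bar G\|\le e^{CL}$ in the supremum norm. We first show that $\nu\bar G\beta$ is tame, using the standard reduction of such integral equations to boundary value problems (see [12]).

The function $\psi=\bar G\beta$ solves $\psi=\beta+K\psi$. Let $y_1,\dots,y_4$ be the integrals of the four summands in (1), in the order written. Then $\psi=\beta+P_1(y_1+y_2)+P_2(y_3+y_4)$, and

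$$
y_1'=e^{Au}R_y\psi,\quad
y_2'=Ay_2+R_x\psi,\quad
y_3'=-Ay_3-R_y\psi,\quad
y_4'=-e^{A(L-u)}R_x\psi ,
$$

with $y_1(0)=y_2(0)=0$ and $y_3(L)=y_4(L)=0$.

If $\beta$ has the form (2), absorb its two integrals into $y_1$ and $y_4$. This adds $e^{Au}\rho$ to $y_1'$ and $-e^{A(L-u)}\rho$ to $y_4'$, and preserves the boundary conditions. Adjoin a coordinate equal to $1$. If $\nu$ has a density, also adjoin the coordinate $\int_0^u\psi\,d\nu$. The resulting homogeneous system has the form required by Claim B.1.

The conditions at $L$ are therefore a linear system for $(y_3(0),y_4(0))$ with coefficients in $\mathcal E$. Moreover, $\nu\bar G\beta$ is an affine function of its solution, again with coefficients in $\mathcal E$.

To bound the determinant of this system, take $\beta=0$ and any solution of the differential equations with $y_1(0)=y_2(0)=0$. Let $\xi=(y_3(L),y_4(L))$. Integration gives $\psi=K\psi+O(|\xi|)$. Hence $|\psi|\le e^{CL}|\xi|$ and $|y(0)|\le e^{CL}|\xi|$. So the matrix of the system has an inverse of norm at most $e^{CL}$, and its determinant has modulus at least $e^{-CL}$. By Cramer's rule, $\nu\bar G\beta$ is tame.

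It remains to pass from $\bar G$ to $G$. We have

$$\bar G=G+GK_0\bar G=G+\bar GK_0G.$$

Let $i,j$ range over the pairs of the second kind, and put $V=(\nu_i\bar G\beta_j)$ and $V'=(\nu_iG\beta_j)$. The first identity gives $(I-V')(I+V)=I$. Since $V'$ is substochastic, $|\det(I+V)|$ is bounded below, and $(I+V)^{-1}$ has tame entries. The second identity gives

$$
\nu G\beta=\nu\bar G\beta-\sum_{i,j}(\nu\bar G\beta_i)\,\big((I+V)^{-1}\big)_{ij}\,(\nu_j\bar G\beta),
$$

which is tame. ∎

### B.3 Proof of Lemma 3.8

Outside the support of $K_0$, we expand $\tilde K=K$ into terms as above. On the support of $K_0$, the whole density of $\tilde K$ counts as one term. A function $\beta=\varepsilon\mathbf 1_{U_i}$ also counts as one term.

Then $F(L)=\sum_n\nu\tilde K^n\beta$ is the total mass of a measure $\mu$ on finite paths, with a term selected for every step and for $\beta$. We compare each path with two deformed copies.

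#### The deformation

Put $\Lambda=\ln(L^{0.1}/2)$. Let $w(v)=1/(\Lambda v)$ on $[L^{0.9},L/2]$ and $w=0$ elsewhere, so that $\int w=1$. Write $w(I)=\int_Iw$. The increasing maps

$$\Phi_\pm(u)=u\pm h\int_0^uw$$

send $[0,L]$ onto $[0,L\pm h]$ and preserve end intervals.

Apply $\Phi_+$ and $\Phi_-$ to a step from position $u$ to position $u'$. Take the geometric mean of the two resulting values of its term, including the Jacobians $\Phi_\pm'(u')$. The *cost* of the step is the least $\kappa\ge0$ such that this mean is at least $e^{-\kappa}$ times the original value. Define the cost of the term for $\beta$ in the same way, without a Jacobian. A change of variables and the Cauchy–Schwarz inequality give

$$
\sqrt{F(L+h)F(L-h)}\ \ge\ \int e^{-\sum\kappa}\,d\mu .
\tag{9}
$$

It thus suffices to show that $\sum\kappa\to0$ in probability under $\mu/F(L)$.

#### The cost of one step

A factor $f(|I|)$ with non-empty $I$ contributes at most

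$$
w(I)^2\max_{|s-|I||\le w(I)}|(\ln f)''(s)|\ \le\ C\sup_Iw^2 ,
$$

by Lemma 3.2(1). Empty intervals contribute nothing, and the Jacobians contribute at most $w(u')^2$. A term on the support of $K_0$ costs $O(e^{-\delta L})$, because it is bounded below and converges exponentially fast (see A.3). Hence every cost, including that for $\beta$, is at most $CL^{-1.8}$.

Let $W(u)=(\Lambda u)^{-2}$ on $[L^{0.9}/2,\,3L/4]$ and $W=0$ elsewhere. Summing over terms, we claim that for $z=(a,u)$,

$$
\int\kappa\,\tilde K(z,dz')\le C_0W(u)+Ce^{-\delta\sqrt L}
\tag{10}
$$

with a constant $C_0$.

Consider first the factor of a completed pass $I$. If $w(I)>0$, then $|I|\ge L^{0.9}$. The terms containing this factor have total mass at most $Cf(|I|)$. By Lemma 3.2(2), its contribution to (10) is at most $Ce^{-\delta L^{0.9}}$.

It remains to consider the factor of the last, incomplete pass, and the Jacobians. Steps of length greater than $\sqrt L$ have mass at most $Ce^{-\delta\sqrt L}$. For a shorter jump, the relevant interval lies within $\sqrt L$ of an end of $[0,L]$ and costs nothing. For a shorter local step, it lies within $\sqrt L$ of $u$ and costs at most $CW(u)$. This proves (10).

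#### Reduction to steps that move

Since $K$ has a bounded density, we can fix $\eta\in(0,1]$ such that steps with $|u'-u|<\eta$ always have mass at most $1/2$. Assign to each step the number

$$\gamma=W(u)\,\mathbf 1[\,|u'-u|\ge\eta\,].$$

Put $\theta=L^{3/2}$ and $b=4\theta C_0W(u)$, and let $m=\tilde K\mathbf 1(z)\le1$. Both $\theta\kappa$ and $2b$ are at most $1$, and steps with $|u'-u|\ge\eta$ have mass at least $m-1/2$. Using (10) and the inequality $e^{s-t}\le1+2s-t/2$ for $s,t\in[0,1]$, we get

$$
\int e^{\theta(\kappa-8C_0\gamma)}\,\tilde K(z,dz')
\le m+\frac b2-b\Big(m-\frac12\Big)+L^{-4}\le1+L^{-4}.
$$

We have $\beta\le CL$. By Markov's inequality, the paths with at most $L^4$ steps along which $\sum(\kappa-8C_0\gamma)>L^{-1/4}$ have $\mu$-mass at most $CL^5e^{-L^{5/4}}$. By (3), longer paths have mass at most $e^{-\delta L^2}$. Both bounds are $o(F(L))$, because $F(L)\ge e^{-CL}$.

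So it suffices to prove that $\int\sum\gamma\,d\mu=o(F(L))$.

#### Counting crossings

For $v\in J=[L^{0.9}/2-1,\,3L/4+1]$, let $N_v$ be the number of steps that start within distance $1$ of $v$ and end on the other side of $v$. We show that

$$
\int N_v\,d\mu\le Cv\,F(L).
\tag{11}
$$

This is a relative bound, which holds even when $F(L)$ is exponentially small.

On the steps counted by $N_v$ we have $\tilde K=K$. For $u<v<u'$ we can write $e^{A(u'-u)}=e^{A(v-u)}e^{A(u'-v)}$, and similarly for $u'<v<u$. By (1), the restriction of $\tilde K$ to these steps is therefore a sum of boundedly many non-negative kernels $\chi\otimes\omega$. Normalize $\omega$ to be a probability measure. Then $\chi\le\mathbf 1_{[v-1,v+1]}$, and (3) gives $\omega G\chi\le Cv$.

The contribution of $\chi\otimes\omega$ to the left side of (11) is $(\nu G\chi)(\omega G\beta)$. Let $G'=\sum_n(\tilde K-\chi\otimes\omega)^n$. Splitting a path at its first use of $\chi\otimes\omega$ gives $G=G'+G'(\chi\otimes\omega)G$. Hence

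$$
\nu G\chi=(\nu G'\chi)(1+\omega G\chi),
\qquad
F(L)\ge(\nu G'\chi)(\omega G\beta).
$$

The contribution is thus at most $(1+\omega G\chi)F(L)$, which proves (11).

A step with $\gamma>0$ is counted by $N_v$ for all $v$ in an interval of length $\eta$ adjacent to its starting position. Consequently,

$$
\int\sum\gamma\,d\mu
\le\frac{C}{\Lambda^2}\int_J\frac{1}{v^2}\Big(\int N_v\,d\mu\Big)dv
\le\frac{C\ln L}{\Lambda^2}\,F(L)=o(F(L)).
$$

Together with (9), this proves the lemma. ∎
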